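\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vX}{\mathbf{X}}
\newcommand{\vD}{\mathbf{D}}
\newcommand{\vJ}{\mathbf{J}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\vvartheta}{\boldsymbol{\vartheta}}
\newcommand{\vSigma}{\boldsymbol{\Sigma}}
\newcommand{\pkonv}{\stackrel{p}{\rightarrow}}

\title{A Short Proof of Consistent Variable Selection in GARCH-X Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the False Discovery Rate (FDR) rule of Zambom and Saunders recovers the relevant exogenous covariates of a GARCH-X model. A deterministic comparison shows that at level $\alpha_n\to0$ the rule thresholds each $t$ statistic at $(1+o(1))\sqrt{2\log(1/\alpha_n)}$, and the result then follows one covariate at a time. FDR control is not used. At the exponentially small levels of the original theorem no limit distribution is used either, since consistency of the estimators suffices. The variance condition of that theorem is not needed. Its printed statement does omit a lower bound on $\alpha_n$. We show that such a bound is necessary and obtain it with the best constant.
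\end{abstract}

\section{Introduction}\label{sec.intro}

The ARCH model of \citet{Engle1982} and the GARCH model of \citet{Bollerslev1986} explain the volatility of a time series by its own past. GARCH-X models also let outside variables enter the variance equation. Their Gaussian quasi-maximum likelihood estimator (QMLE) was studied by \citet{HanKristensen2014} and by \citet{FrancqThieu2019}. The latter allow several covariates and coefficients equal to zero, as variable selection requires.

Covariates can be selected by a penalized criterion \citep{DiopKengne2022} or by testing their coefficients \citep{BauerEtAl1988,BuneaEtAl2006}. \citet{ZambomSaunders2026} take the second route. They apply the procedure of \citet{BenjaminiYekutieli2001} to Wald p-values, and their Theorem~1 asserts that the true set of covariates is selected with probability tending to one. Their proof derives the null and non-null behavior of the p-values from the limit law of the QMLE, and shows that the p-values are correctly ordered. It then controls the number of rejections and the number of false rejections, the latter through Lemma~2.1 of \citet{BuneaEtAl2006}. \citet{ZambomWang2026} follow the same plan in a semiparametric model.

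In this paper we replace these steps by one deterministic lemma and one line of algebra. For the levels $\alpha_n=o(e^{-cn})$, $c>0$, the only facts about the model that we use are that the QMLE and its covariance estimator are consistent. For levels that decrease more slowly we also use $\sqrt n$-consistency. These facts are part of what the original proof takes from \citet{FrancqThieu2019}, and they concern estimation only.

The statement needs one correction. As printed, it bounds $\alpha_n$ only from above and so admits $\alpha_n=e^{-n^2}$, a level at which nothing is selected in the limit. Read literally, it is vacuous for a fixed model and false for models that vary with $n$. We prove its conclusion under a lower bound on $\alpha_n$ whose constant cannot be improved. The theorem of \citet{ZambomWang2026} for their model does include a lower bound.

The ingredients are classical. Consistent selection by thresholding $t$ statistics goes back at least to \citet{BauerEtAl1988}. The transition that occurs when the signal crosses the threshold is described for Gaussian regression by \citet[Proposition~8]{PotscherSchneider2011}. The comparison of a step-up rule with its extreme cut-offs is folklore, and measuring p-values on the exponential scale is the idea behind the slopes of \citet{Bahadur1960}. Our contribution is to combine them into a direct proof for the present problem.

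Section~\ref{sec.method} describes the procedure and proves its consistency. Section~\ref{sec.scenarios} examines the hypotheses in three scenarios, and Section~\ref{sec.conclusion} concludes.

\section{Test Based Selection and Its Consistency}\label{sec.method}

Let the data follow the GARCH($p,q$)-X model
\begin{equation}\label{eq.model}
\varepsilon_t=\sigma_tw_t,\qquad
\sigma_t^2=\omega+\sum_{i=1}^pa_i\varepsilon_{t-i}^2+\sum_{j=1}^qb_j\sigma_{t-j}^2+\sum_{k=1}^d\gamma_kX_{k,t-1},
\end{equation}
with positive covariates $\vX_t=(X_{1,t},\ldots,X_{d,t})$. The parameter $\vtheta$ collects $\omega$ and the $a_i$, $b_j$ and $\gamma_k$, and lies in $\Theta\subseteq(0,\infty)\times[0,\infty)^{p+q+d}$. The target is the set $I_0=\{k:\gamma_k>0\}$, of size $d_0$. Both $d$ and $I_0$ are fixed.

Write $\tilde\sigma_t^2(\vvartheta)$ for the variance recursion run at $\vvartheta$ from fixed initial values. The QMLE $\hat\vtheta_n$ minimizes $\sum_{t=1}^n\{\varepsilon_t^2/\tilde\sigma_t^2(\vvartheta)+\log\tilde\sigma_t^2(\vvartheta)\}$ over $\Theta$. Let $\mathcal F_{t-1}=\sigma(\varepsilon_s,\vX_s:s<t)$ and $\vD_t=\partial\log\sigma_t^2(\vtheta)/\partial\vtheta$, and put
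\[
\vJ=E[\vD_t\vD_t^T],\qquad
\vI=E\big[\{E(w_t^4\mid\mathcal F_{t-1})-1\}\vD_t\vD_t^T\big],\qquad
\vSigma=\vJ^{-1}\vI\vJ^{-1}.
\]
With $\hat\vD_t=\partial\log\tilde\sigma_t^2(\hat\vtheta_n)/\partial\vvartheta$ and $\hat w_t=\varepsilon_t/\tilde\sigma_t(\hat\vtheta_n)$, the sample versions are\footnote{In \citet{ZambomSaunders2026} the sample matrices are printed with $\hat\sigma_t^{-2}$ where the population matrices have $\sigma_t^{-4}$. We read this as a misprint.}
\[
\hat\vJ_n=\frac1n\sum_{t=1}^n\hat\vD_t\hat\vD_t^T,\qquad
\hat\vI_n=\frac1n\sum_{t=1}^n(\hat w_t^4-1)\hat\vD_t\hat\vD_t^T,\qquad
\hat\vSigma_n=\hat\vJ_n^{-1}\hat\vI_n\hat\vJ_n^{-1}.
\]
Denote by $\sigma_{kk}$ and $\hat\sigma_{kk}$ the diagonal entries of $\vSigma$ and $\hat\vSigma_n$ that belong to $\gamma_k$, with $\hat\sigma_{kk}=0$ if $\hat\vJ_n$ is singular. For a fixed model satisfying assumptions A1--A11 of the Appendix, \citet[Theorems~1 and~2, Proposition~1]{FrancqThieu2019} give, for each $k$,
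\begin{gather}
\hat\gamma_k\pkonv\gamma_k,\qquad \hat\sigma_{kk}\pkonv\sigma_{kk}\in(0,\infty),\label{eq.cons}\\
\sqrt n(\hat\gamma_k-\gamma_k)=O_p(1).\label{eq.tight}
\end{gather}

The hypothesis $H_0^k:\gamma_k=0$ is tested with the statistic and p-value
\[
t_n(k)=\frac{\sqrt n\,\hat\gamma_k}{\sqrt{\hat\sigma_{kk}}}\ge0,\qquad \pi_k=1-\Phi(t_n(k)),
\]
where $\Phi$ is the standard normal distribution function and $t_n(k)=0$ if $\hat\sigma_{kk}\le0$. Given a level $\alpha_n\in(0,1)$, define for $r=1,\ldots,d$ the cut-offs
\[
c_r=\frac rd\,\frac{\alpha_n}{\sum_{l=1}^dl^{-1}}\quad\text{(FDR)}\qquad\text{or}\qquad c_r=\frac{\alpha_n}d\quad\text{(Bonferroni)}.
\]
Rank the p-values as $\pi_{(1)}\le\cdots\le\pi_{(d)}$, and let $\ell$ be the largest $r$ with $\pi_{(r)}\le c_r$, or $0$ if there is none. The selected set $\hat I$ consists of the covariates of rank at most $\ell$. We use only the bounds
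\begin{equation}\label{eq.cut}
\alpha_n/d^2\le c_r\le\alpha_n,
\end{equation}
so both rules, and that of \citet{BenjaminiHochberg1995}, are treated at once.

Theorem~1 of \citet{ZambomSaunders2026} asserts that $P(\hat I=I_0)\to1$ when $\alpha_n\to0$ and $\alpha_n=o(e^{-cn})$ for some constant $c$. It assumes A1--A11 and their condition (C1), namely $\sigma_{kk}\to0$ and $\sigma_{kk}<n/\log n$ for all $k$. It is also meant to allow diminishing signals. We therefore let the model, and with it $\gamma_k$ and $\sigma_{kk}$, vary with $n$. Put $z_n=\sqrt{2\log(1/\alpha_n)}$. For a varying model we assume that, for each $k$,
\begin{equation}\label{eq.E}
\frac{\hat\sigma_{kk}}{\sigma_{kk}}\pkonv1
\qquad\text{and}\qquad
\frac{\sqrt n(\hat\gamma_k-\gamma_k)}{z_n\sqrt{\sigma_{kk}}}\pkonv0.\tag{E}
\end{equation}
The original proof takes more than this for granted. It applies the limit law of the studentized error along the sequence of models and replaces $\hat\sigma_{kk}$ by its population value. Condition \eqref{eq.E} keeps the replacement, but asks only that the error be $o_p(z_n)$.

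Lemma~\ref{lemma.threshold} holds for every data set and reduces the rule to thresholding at $z_n$. Theorem~\ref{thm.consistency} then locates each statistic relative to $z_n$.

\begin{lemma}\label{lemma.threshold}
Let $\alpha_n\to0$ and $0<x<1<y$. There is a nonrandom $n_0$ such that, for all $n\ge n_0$ and all $k$,
\[
t_n(k)\le xz_n\ \Longrightarrow\ k\notin\hat I,
\qquad\qquad
t_n(k)\ge yz_n\ \Longrightarrow\ k\in\hat I.
\]
\end{lemma}

\begin{proof}
As $u\to\infty$ we have $\log(1-\Phi(u))\sim-u^2/2$ \citep[Section~VII.1]{Feller1968}. Hence, for all large $n$,
\[
1-\Phi(xz_n)=\alpha_n^{x^2+o(1)}>\alpha_n,\qquad
1-\Phi(yz_n)=\alpha_n^{y^2+o(1)}\le\alpha_n/d^2 .
\]
If $t_n(k)\le xz_n$, then $\pi_k>\alpha_n$. Every selected p-value is at most $\pi_{(\ell)}\le c_\ell\le\alpha_n$, so $k\notin\hat I$. If $t_n(k)\ge yz_n$ and $k$ has rank $r$, then $\pi_{(r)}\le\alpha_n/d^2\le c_r$ by \eqref{eq.cut}. Thus $\ell\ge r$ and $k\in\hat I$.
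\end{proof}

\begin{theorem}\label{thm.consistency}
Let $\alpha_n\to0$. Suppose that the model is fixed and satisfies A1--A11, or that it varies with $n$ and satisfies \eqref{eq.E}. Put $m_n=\min_{k\in I_0}n\gamma_k^2/\sigma_{kk}$, with $m_n=\infty$ if $I_0$ is empty. Then, for the FDR and Bonferroni rules, $P(\hat I\subseteq I_0)\to1$ and:
\begin{enumerate}
\item[a)] If $\alpha_n\ge e^{-\kappa m_n}$ for some $\kappa\in(0,1/2)$ and all large $n$, then
\[
\lim_{n\to\infty}P(\hat I=I_0)=1.
\]
\item[b)] If $\alpha_n\le e^{-\kappa m_n}$ for some $\kappa>1/2$ along a subsequence, then $P(\hat I=I_0)\to0$ along that subsequence.
\end{enumerate}
\end{theorem}

\begin{proof}
A fixed model also satisfies \eqref{eq.E}. Indeed, if $\alpha_n=o(e^{-cn})$ with $c>0$, then $\sqrt n/z_n$ is bounded and \eqref{eq.cons} suffices. For any other $\alpha_n\to0$, use in addition \eqref{eq.tight} and $z_n\to\infty$.

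Put $\lambda_{n,k}=\sqrt n\,\gamma_k/(z_n\sqrt{\sigma_{kk}})$. By \eqref{eq.E}, simultaneously for the $d$ indices $k$ and with probability tending to one,
\begin{equation}\label{eq.ratio}
\frac{t_n(k)}{z_n}
=\sqrt{\frac{\sigma_{kk}}{\hat\sigma_{kk}}}\left(\lambda_{n,k}+\frac{\sqrt n(\hat\gamma_k-\gamma_k)}{z_n\sqrt{\sigma_{kk}}}\right)
=(1+o_p(1))\,(\lambda_{n,k}+o_p(1)).
\end{equation}
For $k\notin I_0$ we have $\lambda_{n,k}=0$, so Lemma~\ref{lemma.threshold} with $x=1/2$ gives $P(\hat I\subseteq I_0)\to1$.

a) Here $z_n^2\le2\kappa m_n$, so $\lambda_{n,k}\ge(2\kappa)^{-1/2}>1$ for every $k\in I_0$. By \eqref{eq.ratio} and Lemma~\ref{lemma.threshold} with $1<y<(2\kappa)^{-1/2}$, we also have $P(I_0\subseteq\hat I)\to1$.

b) Along the subsequence, the index attaining $m_n$ has $\lambda_{n,k}\le(2\kappa)^{-1/2}<1$. By \eqref{eq.ratio} and Lemma~\ref{lemma.threshold} with $(2\kappa)^{-1/2}<x<1$, it is omitted with probability tending to one.
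\end{proof}

The corollary spells out the situations addressed by the original theorem: exponential levels, vanishing variances and diminishing signals.

\begin{corollary}\label{cor.levels}
Under the hypotheses of Theorem~\ref{thm.consistency}, $P(\hat I=I_0)\to1$ in each of the following cases.
\begin{enumerate}
\item[a)] The model is fixed, and $\alpha_n\ge e^{-Cn}$ for large $n$, where $C<c^*:=\min_{k\in I_0}\gamma_k^2/(2\sigma_{kk})$.
\item[b)] $\gamma_k^2/\sigma_{kk}\to\infty$ for all $k\in I_0$, as happens under (C1) with fixed coefficients, and $\alpha_n\ge e^{-Cn}$ for large $n$, where $C$ is any constant.
\item[c)] $m_n\to\infty$, however slowly, and $\log(1/\alpha_n)=o(m_n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The ratio $\log(1/\alpha_n)/m_n$ is eventually at most $C/(2c^*)<1/2$ in case a), and it tends to $0$ in cases b) and c).
\end{proof}

For example, $\alpha_n=e^{-cn}/n=o(e^{-cn})$ gives consistency for every $c\in(0,c^*)$ in case a), and for every $c>0$ in case b). The level $\alpha_n=1/n$ works for every fixed model satisfying A1--A11.

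\begin{remark}
Theorem~\ref{thm.consistency} decides consistency for every sequence $\alpha_n\to0$, unless $\limsup\log(1/\alpha_n)/m_n$ is exactly $1/2$. We give no criterion in terms of $m_n$ for that case, but the following reduction includes it. Let $d_0\ge1$. If $\hat I=I_0$, then $\ell=d_0$ and $\max_{k\in I_0}\pi_k\le c_{d_0}$. Conversely, this inequality gives $\ell\ge d_0$, and hence $\hat I=I_0$ on the event $\hat I\subseteq I_0$. So under the hypotheses of the theorem we always have
\[
P(\hat I=I_0)=P\Big(\max_{k\in I_0}\pi_k\le c_{d_0}\Big)+o(1).
\]
\end{remark}

\section{The Hypotheses in Three Scenarios}\label{sec.scenarios}

In this section we explain why the hypotheses of Theorem~\ref{thm.consistency} differ from the printed ones. Nothing here is used in its proof.

In Scenario~1 the model is fixed, satisfies A1--A11 and has $I_0\ne\emptyset$. Each $\sigma_{kk}$ is then a positive constant, so (C1) fails and the printed theorem says nothing. Deleting (C1) does not repair it. Since $m_n=2c^*n$, Theorem~\ref{thm.consistency}b) gives $P(\hat I=I_0)\to0$ whenever $\alpha_n=o(e^{-cn})$ with $c>c^*$.

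In Scenario~2 we change the units of Scenario~1. At sample size $n$, multiply the covariates by $n^{1/4}$, and divide the $\gamma_k$ and the corresponding coordinates of $\Theta$ by $n^{1/4}$. The returns are unchanged, and A1--A11 hold for each $n$. The estimator $\hat\gamma_k$ is divided by $n^{1/4}$, while $\sigma_{kk}$ and $\hat\sigma_{kk}$ are divided by $n^{1/2}$. Thus $t_n(k)$, $\hat I$, $m_n$ and \eqref{eq.E} are unaffected, and (C1) now holds for large $n$.

Take $\alpha_n=e^{-n^2}$, which is $o(e^{-cn})$ for every $c$. For $k\in I_0$ the quantity $\sqrt n\,\gamma_k/\sigma_{kk}$ is a positive multiple of $n^{3/4}$. Hence the further conditions in Lemma~1b) of \citet{ZambomSaunders2026} also hold, namely $\sqrt n\,\gamma_k/\sigma_{kk}\to\infty$ and $\alpha_n=o(\exp\{-cn\gamma_k^2/\sigma_{kk}^2\})$. Yet $P(\hat I=I_0)\to0$, as in Scenario~1. A lower bound on $\alpha_n$ is therefore needed even under (C1).

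In Scenario~3 we add to Scenario~1 an irrelevant covariate $1+B_t$. The $B_t$ are i.i.d.\ Bernoulli$(n^{-2})$ and independent of everything else, and the starting model is taken to have the moments required in A11. Then A1--A11 hold for each $n\ge2$. With probability tending to one, however, the new covariate equals $1$ throughout the sample. Its coordinate in $\hat\vD_t$ then equals that of $\omega$, so $\hat\vJ_n$ is singular. Thus A1--A11 for each $n$ separately do not control the estimators, and a varying model needs an assumption across $n$ such as \eqref{eq.E}.

\section{Conclusion}\label{sec.conclusion}

With finitely many covariates, all cut-offs of the FDR rule lie within a constant factor of $\alpha_n$. On the scale of the $t$ statistics they merge into the single threshold $\sqrt{2\log(1/\alpha_n)}$. Consistent selection then follows from consistent estimation, with no analysis of the ordering of the p-values, the number of rejections or the false discovery rate. The same calculation removes condition (C1) and shows how fast the level may decrease.

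\appendix
\section{Assumptions}

These are the conditions of \citet{FrancqThieu2019}, numbered as in \citet{ZambomSaunders2026} and specialized to \eqref{eq.model}. They enter the proof of Theorem~\ref{thm.consistency} only through \eqref{eq.cons} and \eqref{eq.tight}. In Cases A and B the shock $w_t$ is independent of $\mathcal F_{t-1}$, while in Cases C and D it need not be. The parameter $\vtheta$ is interior to $\Theta$ in Cases A and C, and on the boundary in Cases B and D.

\begin{description}
\item[A1:] The process $(w_t,\vX_t)$ is strictly stationary and ergodic, with a finite moment of some positive order.
\item[A2:] Given $\mathcal F_{t-1}$, the shock $w_t$ has mean $0$ and variance $1$.
\item[A3:] $\Theta$ is compact and contains $\vtheta$.
\item[A4:] For each $i\ge1$, the law of $w_{t-i}$ given $\{w_{t-j},\vX_{t-h}:j>i,\ h>0\}$ has at least three support points, among them a positive and a negative one.
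\item[A5:] The random coefficient matrices of the recursion \eqref{eq.model} have a negative top Lyapunov exponent, and $\sum_jb_j<1$ throughout $\Theta$.
\item[A6:] Both $\sigma_t$ and $|\varepsilon_t|$ have a finite moment of some positive order.
\item[A7:] When $q>0$, the polynomials $\sum_ia_iz^i$ and $1-\sum_jb_jz^j$ share no root, $\sum_ia_i\ne0$ and $a_p+b_q\ne0$.
\item[A8:] No nontrivial linear combination of the coordinates of $\vX_1$ is almost surely constant.
\item[A9:] The set $\bigcup_n\sqrt n(\Theta-\vtheta)$ is a product whose $i$th factor is $[0,\infty)$ if $\theta_i=0$ and $\mathbb R$ otherwise.
\item[A10:] The shock $w_t$ has a finite moment of order $4$ in Cases A and B, and of order $4+\nu$, for some $\nu>0$, in Cases C and D.
\item[A11:] The variables $|\varepsilon_t|$ and $\|\vX_t\|$ have finite moments of respective orders $4+\nu_1$ and $2+\nu_1$, for some $\nu_1>0$, in Case B, and of respective orders $4+16/\nu$ and $2+8/\nu$ in Case D.
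\end{description}

\end{document}
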